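# Guarded stochastic approximation and sharp bounds for the $L_p$ regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of order $q$ in one-dimensional stochastic approximation under $L_p$ loss, for i.i.d. errors whose $L_p$ score has finite variance. For $1\le q<2$, the efficient recursion of Ying (1990) is not optimal: the iterated logarithm constant of its normalized regret is too large by a factor between $\sqrt2$ and 2. Under Ying's conditions, a guarded recursion has the same limit distributions and the optimal constant. If the regression function obeys polynomial bounds, the regret also has Gaussian moderate deviations with the optimal exponent. With a wider guard, this tail bound holds from the level $(\log\log n)^2$ on, together with every conclusion of Ying's theorem. Optimality is among all adaptive designs, at almost every member of nearly least favorable families; for $p<2$ it assumes a locally continuous error density. In these families no design has the optimal constant for both the regret and the design point. Finally, for $p>2$, the moment order in Ying's finite regret result is lowered from $2(p-1)$ to $p$.

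*Key words and phrases.* Robbins–Monro procedure, adaptive design, regret, moderate deviations, law of the iterated logarithm.

## 1. Introduction

Suppose that responses
$$y_n=M(x_n)+\varepsilon_n \tag{1.1}$$
are observed at design points $x_n$ chosen from the earlier data. The Borel function $M$ and the distribution $F$ of the i.i.d. errors are unknown. Fix $p\ge1$; the aim is to keep $|y_n|^p$ small. Put $\psi(y)=|y|^{p-1}\operatorname{sgn}y$, let $m_p=m_p(F)$ solve $E\psi(\varepsilon_1-m)=0$, and write $R=M+m_p$ and $e_n=\varepsilon_n-m_p$. The best design point is the root $\theta$ of $R$. Extending the method of Robbins and Monro (1951), Ying (1990) studied
$$x_{n+1}=x_n-\frac{z_n}{nb_n},\qquad z_n=\psi(y_n), \tag{1.2}$$
where $b_n>0$ is determined by the past.

Let
$$h(r)=E\psi(r+e_1),\qquad s^2=E\psi^2(e_1),\qquad \nu=\nu(F)=s/h'(0),\qquad \sigma=\nu/M'(\theta).$$
Ying's main result, his Theorem 2, assumes that $b_n\to\beta=h'(0)M'(\theta)$ a.s., along with conditions recalled in Section 2. It gives
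$$\sqrt n\,(x_n-\theta)\to_{\mathscr D}N(0,\sigma^2), \tag{1.3}$$
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|x_n-\theta|=\sigma\quad\text{a.s.} \tag{1.4}$$
It also describes, for $q=p$, the regret $\sum_{i\le n}|y_i-e_i|^q$. We normalize the regret as
$$\Gamma_n(q)=\sqrt n\,\Big(\frac1n\sum_{i=1}^n|R(x_i)|^q\Big)^{1/q},$$
which is nondecreasing in $q$. For $q=p<2$, with $w$ a standard Brownian motion,
$$\Gamma_n(q)^q\to_{\mathscr D}\nu^q\int_0^1|w(t)/t|^q\,dt. \tag{1.5}$$
Almost surely, the regret is asymptotic to $\nu^2\log n$ if $q=p=2$ and bounded if $q=p>2$. The same statements hold for $\sum|x_i-\theta|^p$ with $\sigma$ in place of $\nu$. Ying also proved that the variance in (1.3) is minimal among regular estimators.

For $p=2$, the normal limit goes back to Chung (1954) and Sacks (1958), and the logarithmic regret to Lai and Robbins (1979). Much of the later work concerns the error of an individual estimate. Lai and Robbins (1981), Ruppert (1988) and Polyak and Juditsky (1992) obtain efficiency with an unknown slope. Yu, Banerjee and Ritov (2025) adapt to flat and steep roots up to logarithmic factors, and Pham, Rinaldo and Sarkar (2025) give time-uniform bounds of the right order. When the noise has only a variance, clipping yields exponential bounds with nonsharp constants [Gorbunov, Danilova and Gasnikov (2020)]. For estimating a mean, sharp constants are known at a given confidence level [Catoni (2012), Lee and Valiant (2022)] and, with more than two moments, over a range of levels [Minsker (2023), Oliveira, Orenstein and Rico (2025)].

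Such results do not determine the best possible size of the regret, which depends also on how long an error persists. In fact (1.2) removes large errors too slowly. We show that, under Ying's conditions and for $1\le q<2$, its value of $\limsup\Gamma_n(q)/(2\log\log n)^{1/2}$ lies between $\sqrt2\,\nu$ and $2\nu$. We then give a recursion that retains (1.3) and (1.5) and lowers this value to $\nu$. If $R$ obeys polynomial bounds, the new recursion also satisfies
$$P\{\Gamma_n(q)>\nu t\}\le\exp\{-(1+o(1))t^2/2\}$$
over any prescribed range $1\ll t\ll\sqrt n$, with no further moment assumption. To our knowledge, neither optimal constant was previously known for the regret.

The idea comes from robust filtering. Hassibi, Sayed and Kailath (1996) showed that the constant-gain LMS filter minimizes the worst-case ratio of error energy to noise energy, whereas least squares can lose a factor of about 2 in norm [Hassibi and Kailath (2001)]. We use a high-gain recursion as a guard, which overrides the efficient recursion only when the two disagree markedly.

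Section 2 contains the procedure and its asymptotic theory. It also weakens the moment condition in Ying's result for $p>2$. Section 3 gives lower bounds for arbitrary designs and shows that (1.4) is incompatible with the optimal constant for the regret.

## 2. The $L_p$ regret and a guarded recursion

Write $[y]_c=\max(-c,\min(y,c))$. Choose a nonrandom sequence with
$$e^e\le L_n\uparrow\infty,\qquad L_{n+1}/L_n=1+o(1/n).$$
Such a sequence is slowly varying and may grow as slowly as we please. Set
$$\ell_n=\log L_n,\qquad A_n=\log\ell_n,\qquad d_n=L_n/\sqrt n,\qquad g_n=\ell_n/n,$$
changing finitely many $g_n$ so that $1/2\ge g_0\ge g_1\ge\cdots$. Starting from $u_1=v_1=0$ and $T_1=1$, the *guarded recursion* is
$$\begin{aligned}
x_n&=v_n+[u_n-v_n]_{d_n},\\
u_{n+1}&=u_n-z_n/(nb_n)+(x_n-u_n)/n,\\
v_{n+1}&=[v_n-g_n(\tilde z_n+c_n)]_{A_n},\\
T_{n+1}&=(1-g_n)(T_n-\chi_n^2)+1,
\end{aligned} \tag{2.1}$$
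where
$$\tilde z_n=[z_n]_{\ell_n+\sqrt{T_n/2}},\qquad \chi_n=(|\tilde z_n|-\ell_n)^+,\qquad c_n=\min(b_n,\ell_n)(v_n-x_n).$$

As long as $x_n=u_n$, the second line is (1.2). The guard $v_n$ has a larger gain, and it is confined to expanding intervals in the spirit of Chen and Zhu (1986). The variable $T_n$ lowers the clipping level after large responses. Its role is similar to that of self-normalization in Shao (1997). By induction, $1\le T_n\le1/g_{n-1}$.

We shall draw on the following conditions, in which $K$ is some positive constant.

- **(2.2a)** $R(\theta)=0$, and $\inf_{\alpha\le|x-\theta|\le1/\alpha}(x-\theta)R(x)>0$ for every $0<\alpha<1$.
- **(2.2b)** $|R(x)|^{p-1}\le K(1+|x|)^K$ for all $x$.
- **(2.2c)** $0<s^2<\infty$. If $p<2$, $F$ is differentiable at $m_p$, and if $p=1$, $F'(m_p)>0$.
- **(2.2d)** $R(x)=R_0(x)+o(|x-\theta|)$ as $x\to\theta$, where $R_0$ is Lipschitz and $\inf_{x\ne\theta}R_0(x)/(x-\theta)>0$.
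- **(2.2e)** $|R(x)|\le K(1+|x|)^K$ for all $x$, and $|R(x)|\ge|x|^{-K}$ for large $|x|$.
- **(2.2f)** $M'(\theta)$ exists and is positive, and $b_n\to\beta$ a.s.

*Ying's conditions* are (2.2a), (2.2c), (2.2f) and $|R(x)|^{p-1}\le K(1+|x|)$. They imply (2.2a)–(2.2d). The function $h$ is nondecreasing with $h(0)=0$. As in Ying (1990), under (2.2c) the derivative $h'(0)$ is finite and positive. It equals $2F'(m_p)$ for $p=1$ and $(p-1)E|e_1|^{p-2}$ for $p>1$.

Our first result concerns the original recursion. Let $\mathcal K$ be the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1f'^2\le1$, and put
$$\gamma_q=\sup_{f\in\mathcal K}\Big(\int_0^1|f(t)/t|^q\,dt\Big)^{1/q}.$$

**THEOREM 1.** *Let $x_n$ be given by (1.2).*

*(i) Under Ying's conditions, for $1\le q<2$,*
$$\limsup_{n\to\infty}\frac{\Gamma_n(q)}{(2\log\log n)^{1/2}}=\gamma_q\nu\quad\text{a.s.}$$
*Here $\gamma_1=\sqrt2$, and $\gamma_q$ increases to 2 as $q\uparrow2$.*

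*(ii) Let $p>2$, and replace (2.2c) in Ying's conditions by $0<E|e_1|^p<\infty$. Then $\sum_1^\infty|x_i-\theta|^p$ and $\sum_1^\infty|y_i-e_i|^p$ are still finite a.s.*

The main result is the following.

**THEOREM 2.** *Let $p\ge1$ and $1\le q<2$, let $x_n$ be given by (2.1), and assume (2.2a)–(2.2d). Then $x_n\to\theta$ a.s., and the following statements hold.*

*(i) Under (2.2e), uniformly in $L_n^2\le t\le\sqrt n/L_n$,*
$$P\{\Gamma_n(q)>\nu t\}\le\exp\{-(1+o(1))t^2/2\}. \tag{2.3}$$
*Also under (2.2e), $\sum_1^\infty|y_i-e_i|^r$ has finite moments of all orders for each $r>2$.*

*(ii) If $L_n=O((\log\log n)^{1/3})$, then*
$$\limsup_{n\to\infty}\frac{\Gamma_n(q)}{(2\log\log n)^{1/2}}=\nu\quad\text{a.s.} \tag{2.4}$$

*(iii) Under (2.2f), (1.3) and (1.5) hold, as does the analogue of (1.5) for $\sum|x_i-\theta|^q$.*

*(iv) Under (2.2f), if $L_n\ge\log\log n$ for large $n$, then almost surely (1.2) holds for all large $n$, and all the conclusions of Ying's Theorem 2 hold.*

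**REMARK 1.** Parts (i) and (ii) need neither a derivative at $\theta$ nor any knowledge of the slope or of $F$; one may take $b_n=1$. In parts (iii) and (iv), as in Ying's theorem, the consistency of $b_n$ is a hypothesis. The $o(1)$ in (2.3) may depend on $M$ and $F$. We make no claim of optimal tails for $q\ge2$.

**REMARK 2.** For (1.2), the probability in (2.3) need not even be exponentially small. Take $p=2$, $M$ linear, $x_1$ and $b_1$ constant, and $P(|e_1|>y)\sim y^{-3}$. The term $|R(x_2)|$ alone makes it at least a multiple of $(t\sqrt n)^{-3}$.

**REMARK 3.** Parts (ii) and (iv) call for different sequences $L_n$. Theorem 3(iii) below shows that no design can combine them.

We first fix notation and prove three lemmas. Let $\mathcal F_n$ be generated by $\varepsilon_1,\dots,\varepsilon_n$ and any independent randomization used by the design. Write $E_n=E(\cdot\mid\mathcal F_{n-1})$, $\operatorname{LL}n=\log\log\max(n,16)$, and
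$$W=h\circ R,\qquad \zeta_n=\tilde z_n+c_n,\qquad S_n=\sum_{i\le n}\psi(e_i),$$
$$X_n=x_n-\theta,\qquad U_n=u_n-\theta,\qquad V_n=v_n-\theta.$$
The letters $C$ and $c$ denote positive constants that may change from line to line.

We use the theorem of Robbins and Siegmund (1971). If nonnegative $\mathcal F_{n-1}$-measurable variables satisfy $E_nZ_{n+1}\le(1+\alpha_n)Z_n+\alpha_n'-\pi_n$ and $\sum(\alpha_n+\alpha_n')<\infty$ a.s., then $Z_n$ converges and $\sum\pi_n<\infty$ a.s.

Since $|\psi(r+e)|\le C(1+|r|^{p-1}+|\psi(e)|)$, condition (2.2c) and dominated convergence give
$$E\{\psi(r+e_1)-\psi(e_1)\}^2\to0\qquad(r\to0). \tag{2.5}$$
For (2.1), and $n$ beyond a nonrandom index, we have $|\theta|\le A_n$, $|x_n|\le A_n+1$ and $|c_n|\le\ell_nd_n\le1$. By (2.2b), $|z_n|\le C(A_n^K+|\psi(e_n)|)$. Every power of $A_n$ is $o(\ell_n)$, so there are constants $\rho_n\to0$ such that, for large $n$,
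$$E_nz_n^2\le\ell_n,\qquad E_n\zeta_n^2\le\ell_n,\qquad E_n\chi_n^2\le E_n(z_n^2;\,|z_n|>\ell_n)\le\rho_n. \tag{2.6}$$
In particular,
$$|E_n\tilde z_n-W(x_n)|\le\rho_n(2/T_n)^{1/2}. \tag{2.7}$$
Finally, $T_{n+1}\ge(1-g_n)(T_n+1-\chi_n^2)$ and $\chi_n^2\le T_n/2$, whence
$$\log\frac{T_n}{T_{n+1}}\le2g_n-\frac1{2T_n}+\frac{2\chi_n^2}{T_n}. \tag{2.8}$$

**LEMMA 1.** *Under (2.2a)–(2.2c), the recursion (2.1) satisfies $v_n\to\theta$ and $x_n\to\theta$ a.s.*

PROOF. Take expectations in (2.8), use (2.6) and sum. This gives $\sum_{i\le n}E(1/T_i)=O(\ell_n\log n)$, so $\sum n^{-1/2}/T_n<\infty$ a.s. By (2.6) and (2.7), for large $n$,
$$E_nV_{n+1}^2\le V_n^2-2g_nX_nW(x_n)+Cg_n\ell_n^2(d_n+T_n^{-1/2}+g_n).$$
The last term is summable, because $g_n\ell_n^2T_n^{-1/2}\le n^{-3/2}\ell_n^6+n^{-1/2}/T_n$. Hence $|V_n|$ converges and $\sum g_nX_nW(x_n)<\infty$. Since $|X_n-V_n|\le d_n$ and $\sum g_n=\infty$, condition (2.2a) forces the limit to be zero. □

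Under (2.2d), put $W_0=h'(0)R_0$. Then $W(x)\sim W_0(x)$ as $x\to\theta$. Choose a Lipschitz constant $B\ge1$ for $W_0$ with $W_0(x)/(x-\theta)\ge1/B$, and let $C_1=B^3+7$. For $0<\delta<1/(4C_1)$ and a horizon $N$, define
$$\omega_i=(i/N)^\delta,\qquad \kappa_n=\ell_n^{-2},\qquad \phi_n=[W_0(v_n)]_{\kappa_n},$$
$$\Delta_n=\big\{(1-\delta)\min(|W_0(v_n)|,\ell_n^{-1/2})-(W(x_n)+c_n)\operatorname{sgn}V_n\big\}^+.$$
Thus $\Delta_n$ measures the shortfall in the drift of the guard toward $\theta$.

**LEMMA 2.** *Assume (2.2a)–(2.2d). For each such $\delta$ and each sufficiently large $n_0$, there are a constant $C$ and variables $\tau_N\ge0$ with $P(\tau_N>t)\le e^{-t}$ such that, for $n_0\le n\le N$,*
$$\frac{\omega_n\phi_{n+1}^2}{2Bg_n}+\sum_{i=n_0}^n\omega_i\Big\{\Big(\frac12-C_1\delta\Big)\phi_i^2+\frac1{4T_i}\Big\}\le s^2\tau_N+C\ell_N^2+C\sum_{i=n_0}^N\omega_i\Delta_i^2. \tag{2.9}$$

PROOF. Let $\Phi_n(x)=\int_\theta^x[W_0(y)]_{\kappa_n}dy$ and $\bar\Phi_n=\min(\Phi_n,\kappa_n^2)$, and define
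$$H_n=\frac{\Phi_n(v_n)}{g_{n-1}}+\delta T_n\bar\Phi_n(v_n)+\log\frac1{g_{n-1}T_n}.$$
All three terms are nonnegative. We drop the subscript $n$, write $\Phi$ and $\bar\Phi$ for the values at $v_n$, and set
$$\Pi=|\phi|\min(|W_0(v)|,\ell^{-1/2})\ge\phi^2.$$
In this proof, $C$ may depend on $\delta$, and all $o(\cdot)$ bounds are nonrandom.

The function $\Phi_n$ is nonnegative and has a $B$-Lipschitz derivative, so $\phi^2\le2B\Phi$. The bounds on $W_0$ give $\Phi\le B^2|V\phi|$. Since $|V|\le2A$, it follows that
$$\frac{\phi^2}{2B}\le\bar\Phi\le B^3\phi^2,\qquad \frac\Phi\ell\le CA\ell^{-1/2}\Pi,\qquad \frac{H_n}n\le\frac{2\Phi}\ell+\frac1{\ell T}=o\Big(\Pi+\frac1T\Big). \tag{2.10}$$

*The increment of $H_n$.* Put $D=-g\phi\zeta+Bg^2\zeta^2/2$. Truncation at $A_n$ does not increase $\Phi_n$, and $\Phi_{n+1}\le\Phi_n$. With $I=1\{\Phi<\kappa^2\}$, we therefore have
$$\Phi_{n+1}(v_{n+1})\le\Phi+D,\qquad \bar\Phi_{n+1}(v_{n+1})\le\bar\Phi+ID.$$
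As $1/g_n-1/g_{n-1}\le1/\ell$, the first term of $H_n$ increases by at most $D/g+\Phi/\ell$. As $T_{n+1}\le T+1-\chi^2$, the second increases by at most
$$\delta\{\bar\Phi-\chi^2\bar\Phi+I(T+1)D+g\chi^2|\phi\zeta|\}.$$
Here $g(T+1)\le2$ and $g\chi^2|\phi\zeta|\le\phi^2\chi^2/(4B)+Bg\zeta^2$. For the third term use (2.8) and $\log(g_{n-1}/g_n)\le g$. Altogether,
$$H_{n+1}-H_n\le Q_1+Q_2+\delta B^3\Pi+\frac\Phi\ell-\frac1{2T}+3g, \tag{2.11}$$
where
$$Q_1=-\lambda\phi\zeta,\qquad Q_2=Cg\zeta^2+\frac{2\chi^2}T-\frac{\delta\phi^2\chi^2}{4B},$$
and $\lambda=1+\delta Ig(T+1)\in[1,1+2\delta]$ is $\mathcal F_{n-1}$-measurable.

*The exponential moment.* Let $Q=(Q_1+Q_2)/s^2$. On $\{|z|\le\ell\}$ we have $\chi=0$, and $Q_1,Q_2$ are $o(1)$. On this event,
$$e^Q-1-Q\le(\tfrac12+o(1))Q_1^2/s^4+C|Q_2|.$$
In all cases $|\zeta|\le\ell+1+\chi$, so $g\zeta^2\le C$ and
$$Q_1+Q_2\le C+3|\phi|\chi-\delta\phi^2\chi^2/(4B)\le C.$$
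Thus $Q$ is bounded above, and on $\{|z|>\ell\}$ we may use
$$e^Q-1-Q\le C\min(Q^2,|Q|)\le C(Q_1^2+|Q_2|).$$
By (2.6),
$$E_n(Q_1^2;\,|z|>\ell)+E_n|Q_2|\le Cg\ell+C\rho_n(\phi^2+1/T).$$
Consequently,
$$s^2\log E_ne^Q\le E_nQ_1+\frac{1+o(1)}{2s^2}E_nQ_1^2+Cg\ell+o(\Pi+1/T). \tag{2.12}$$

The definition of $\Delta$, (2.7) and the inequality $\lambda|\phi|\Delta\le\delta\phi^2+C\Delta^2$ give
$$E_nQ_1\le-(1-2\delta)\Pi+C\Delta^2+o(\Pi+1/T).$$
If $|W_0(v)|\le\ell^{-1/2}$, then $R(x_n)=o(1)$, and (2.5) gives $E_n\zeta^2\le s^2+o(1)$. Otherwise $\phi^2E_n\zeta^2\le\kappa^2\ell=\ell^{-1/2}\Pi$. In both cases,
$$E_nQ_1^2\le(1+2\delta)^2(s^2+o(1))\Pi.$$
These bounds and (2.10)–(2.12) show that $E_n\exp(Y_n/s^2)\le1$ for $n\ge n_0$, where
$$Y_n=H_{n+1}-\Big(1-\frac1n\Big)H_n+\Big(\frac12-C_1\delta\Big)\phi_n^2+\frac1{4T_n}-C\Big(\Delta_n^2+\frac{\ell_n^2}n\Big).$$

*Summation.* Since $0\le\omega_i\le1$, Jensen's inequality shows that $\exp(s^{-2}\sum_{i=n_0}^n\omega_iY_i)$, $n_0-1\le n\le N$, is a supermartingale starting at 1. Let $\tau_N$ be the logarithm of its maximum. The maximal inequality gives $P(\tau_N>t)\le e^{-t}$.

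Because $\omega_i(1-1/i)\le\omega_{i-1}$, the terms involving $H$ in $\sum\omega_iY_i$ add up to at least $\omega_nH_{n+1}-H_{n_0}$. Now $H_{n_0}\le C$, $H_{n+1}\ge\phi_{n+1}^2/(2Bg_n)$ and $\sum_{i\le N}\omega_i/i\le C$. This proves (2.9). □

The next lemma is standard; the truncation follows de Acosta (1983).

**LEMMA 3.** *Assume $s^2<\infty$. Let $\xi_n$ be martingale differences with $|\xi_n|\le C(1+|\psi(e_n)|)$ and $E_n\xi_n^2\to0$ a.s. Then $G_n=\sum_{i\le n}\xi_i$ satisfies $EG_n^2=o(n)$ and $G_n=o((n\operatorname{LL}n)^{1/2})$ a.s.*

PROOF. The first claim follows by bounded convergence. Put $Y_n=1+|\psi(e_n)|$. Split $\xi_n$ according to whether $Y_n>(n/\operatorname{LL}n)^{1/2}$, and center both parts conditionally. The large parts are negligible by Kronecker's lemma, since
$$\sum_n(n\operatorname{LL}n)^{-1/2}E\{Y_1;\,Y_1>(n/\operatorname{LL}n)^{1/2}\}\le CEY_1^2.$$
Up to time $n$, the small parts are bounded by $k=C(n/\operatorname{LL}n)^{1/2}$, and their total conditional variance is $o(n)$ a.s. By Freedman (1975), a martingale with increments bounded by $k$ reaches $a$ with total conditional variance at most $b$ with probability at most $\{eb/(ak)\}^{a/k}$. Take $a=\eta(n\operatorname{LL}n)^{1/2}$ and $b=\eta'n$. For $\eta'$ small in terms of $\eta$, the bound is at most $(\log n)^{-2}$. Apply the Borel–Cantelli lemma along $n=2^j$, for both signs. □

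For (1.2) set $u_n=x_n$. Then both recursions satisfy $nu_{n+1}=\sum_{i\le n}(x_i-z_i/b_i)$. Suppose that (2.2c) and (2.2f) hold and that $x_n\to\theta$ a.s. By (2.5), Lemma 3 applies to
$$\xi_i=\Big\{\frac{\psi(e_i)}\beta-\frac{z_i-W(x_i)}{b_i}\Big\}1\{|R(x_i)|\le1,\ b_i\ge\beta/2\}.$$
The indicator is eventually 1, and $X_i-W(x_i)/b_i=o(|X_i|)$. With $\mu_1=0$ and $\mu_{n+1}=(G_n-S_n/\beta)/n$, we obtain
$$U_{n+1}=\mu_{n+1}+\frac1n\Big\{O(1)+\sum_{i\le n}o(|X_i|)\Big\}\quad\text{a.s.} \tag{2.13}$$

PROOF OF THEOREM 1. (i) By (1.4), (2.13) and Lemma 3,
$$R(x_{n+1})=-\frac{S_n}{nh'(0)}+o\big((\operatorname{LL}n/n)^{1/2}\big)\quad\text{a.s.}$$
Since $q<2$, the remainders contribute $o((\operatorname{LL}n)^{1/2})$ to $\Gamma_n(q)$. The indices $i\le\eta n$ eventually contribute at most $C\eta^{1/q-1/2}(\operatorname{LL}n)^{1/2}$. By Strassen (1964), the linearly interpolated functions $S_{nt}/\{s(2n\operatorname{LL}n)^{1/2}\}$ are a.s. relatively compact in $C[0,1]$, with cluster set $\mathcal K$. Apply this to the continuous functional $(\int_\eta^1|f(t)/t|^qdt)^{1/q}$ and let $\eta\to0$. This gives the limit $\gamma_q\nu$.

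For $f\in\mathcal K$,
$$\int_0^1\frac{|f(t)|}t\,dt\le\int_0^1|f'(t)|\log\frac1t\,dt\le\sqrt2,$$
with equality for $f'(t)=2^{-1/2}\log(1/t)$. Clearly $\gamma_q\uparrow\gamma_2$. Hardy's inequality gives $\gamma_2\le2$, and multiples of $t^a$ with $a\downarrow1/2$ give equality.

(ii) Put $a_n=1/(nb_n)$ and $r=p/(p-1)\in(1,2)$. The growth condition gives $E_n|z_n|^r\le C(1+|X_n|^r)$. Hence
$$E_n|X_{n+1}|^r\le|X_n|^r-ra_n|X_n|^{r-1}|W(x_n)|+Ca_n^r(1+|X_n|^r),$$
and $x_n\to\theta$ a.s. as in Lemma 1.

Let $Y_n=1+|e_n|^p$ and $\hat z_n=z_n1\{Y_n\le n\}$. Almost surely $\hat z_n=z_n$ for large $n$. When $|R(x_n)|\le1$, we have $|z_n|\le CY_n^{1-1/p}$. With $Y=Y_1$, define
$$\alpha_{1n}=E(Y^{1-1/p};Y>n),\quad \alpha_{2n}=\frac{E(Y^{2-2/p};Y\le n)}n,\quad \alpha_{3n}=\frac{E(Y^{p-1};Y\le n)}{n^{p-1}}.$$
Use $|a+b|^p\le|a|^p+p\psi(a)b+C(|a|^{p-2}b^2+|b|^p)$ and $na_nW(x_n)=(1+o(1))X_n$. Almost surely, for large $n$,
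$$\begin{aligned}
nE_n|X_n-a_n\hat z_n|^p&\le(n-p+o(1))|X_n|^p+C(|X_n|^{p-1}\alpha_{1n}+|X_n|^{p-2}\alpha_{2n}+\alpha_{3n})\\
&\le(n-2)|X_n|^p+C(\alpha_{1n}^p+\alpha_{2n}^{p/2}+\alpha_{3n}),
\end{aligned}$$
by Young's inequality and $p>2$. Since $\alpha_{1n}\le Cn^{-1/p}$ and $\alpha_{2n}\le Cn^{-2/p}$, the last terms have sum at most
$$CE\Big\{Y^{1-1/p}\sum_{n<Y}n^{1/p-1}+Y^{2-2/p}\sum_{n\ge Y}n^{2/p-2}+Y^{p-1}\sum_{n\ge Y}n^{1-p}\Big\}\le CEY.$$
Let $Z_{n+1}=n|X_n-a_n\hat z_n|^p$. Eventually $Z_n=(n-1)|X_n|^p$, so $(E_nZ_{n+1}-Z_n+|X_n|^p)^+$ is summable a.s. The Robbins–Siegmund theorem gives $\sum|X_n|^p<\infty$. Finally, $R(x_n)=O(|X_n|)$. □

PROOF OF THEOREM 2. Consistency is Lemma 1. Take $\delta<1-q/2$ in Lemma 2, and choose $\alpha>0$ so that $|W-W_0|\le\delta|W_0|$ within $2\alpha$ of $\theta$. As $W_0$ is Lipschitz, for large $n$ we have
$$\Delta_n\le C\ell_nd_n \tag{2.14}$$
whenever $|V_n|\le\alpha$. Suppose instead that $|V_n|>\alpha$ and (2.2e) holds. Then $W(x_n)$ has the sign of $V_n$ and $|W(x_n)|\ge cA_n^{-K}\ge\ell_n^{-1/2}$, so (2.14) holds again. Thus (2.14) holds for all $n\ge n_0$, with a nonrandom $C$ under (2.2e). Without (2.2e) it holds with an a.s. finite random $C$, by Lemma 1. In either case the right side of (2.9) is at most $s^2\tau_N+C\ell_N^2L_N^2$.

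Call an index $i\ge n_0$ *near* if $|\phi_i|<\kappa_i$, and *far* otherwise. If $n_0$ is large enough, near indices satisfy
$$|V_i|\le B|\phi_i|,\qquad |R(x_i)|\le(1+\delta)|\phi_i|/h'(0)+Cd_i.$$
By Hölder's inequality,
$$\Big(\sum_{i=n_0}^N|\phi_i|^q\Big)^{1/q}\le\Big(\sum_{i=n_0}^N\omega_i\phi_i^2\Big)^{1/2}\Big(\frac N{1-\delta q/(2-q)}\Big)^{1/q-1/2}.$$
Let $\Gamma_N^*$ be $\Gamma_N(q)$ with the sum restricted to far indices. Then (2.9) and Minkowski's inequality give
$$\Gamma_N(q)\le k_\delta\,\nu\,(2\tau_N)^{1/2}+C\ell_NL_N+\Gamma_N^*, \tag{2.15}$$
where $k_\delta$ is nonrandom and $k_\delta\downarrow1$ as $\delta\downarrow0$.

*Part (i).* Let $L_N^2\le t\le\sqrt N/L_N$, and let $j$ be the number of far indices up to $N$. Their total weight is at least $j^{1+\delta}/(2N^\delta)$. On $\{\tau_N\le t^2\}$, (2.9) therefore gives
$$(j/N)^{1+\delta}\le C\ell_N^4t^2/N.$$
Also $|R(x_i)|\le C\ell_i$ by (2.2e). With $a=2/\{q(1+\delta)\}-1>0$, it follows that on this event
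$$\Gamma_N^*\le C\ell_N\sqrt N\,(j/N)^{1/q}\le C\ell_N^5(t/\sqrt N)^a\,t\le C\ell_N^5L_N^{-a}t=o(t).$$
By (2.15), the event $\Gamma_N(q)>\nu t$ implies $\tau_N>(1-o(1))t^2/(2k_\delta^2)$. Since $\delta$ is arbitrary, (2.3) follows.

For both near and far indices, $|R(x_n)|\le C(\ell_n^3|\phi_n|+d_n)$. The first term of (2.9) gives $\phi_{N+1}^2\le Cg_N(\tau_N+\ell_N^2L_N^2)$. Hence $(E|R(x_n)|^k)^{1/k}=O(L_n^2/\sqrt n)$ for each $k\ge1$. The moment assertion follows from Minkowski's inequality.

*An almost sure rate.* From now on (2.2e) is not assumed. By the Borel–Cantelli lemma, $\tau_{2^k}=O(\log k)$ a.s. Applying (2.9) with $N=2^k$ and $N/2<n\le N$ gives $\phi_n^2=O(g_n(\ell_n^2L_n^2+\operatorname{LL}n))$, which is $o(\kappa_n^2)$. So almost surely all large indices are near, $\Gamma_N^*\to0$, and
$$V_n^2=O\big(g_n(\ell_n^2L_n^2+\operatorname{LL}n)\big). \tag{2.16}$$

*Part (ii).* Here $\ell_nL_n=o((\operatorname{LL}n)^{1/2})$. Along $N=\lceil(1+\delta)^k\rceil$, eventually $\tau_N\le(1+\delta)\log k$. The unnormalized regret is nondecreasing in $n$, so (2.15) gives the upper bound in (2.4) on letting $\delta\to0$.

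For the lower bound, put $r_n=(n\operatorname{LL}n)^{1/2}$. Eventually $\zeta_i=(V_i-V_{i+1})/g_i$. Summation by parts and (2.16) give $\sum_{i\le n}\zeta_i=o(r_n)$. Also $\sum_{i\le n}|c_i|=o(r_n)$. Along $N=2^k$, (2.9) gives
$$\sum_{i=n_0}^N\rho_iT_i^{-1/2}\le\Big(\sum_{i=n_0}^N\frac{\omega_i}{T_i}\Big)^{1/2}\Big(\sum_{i=n_0}^N\frac{\rho_i^2}{\omega_i}\Big)^{1/2}=o(r_N),$$
so the biases in (2.7) add up to $o(r_n)$. By (2.5) and (2.6), Lemma 3 applies to $\{\tilde z_i-E_i\tilde z_i-\psi(e_i)\}1\{|R(x_i)|\le1\}$. Together these facts show that
$$\sum_{i\le n}W(x_i)=-S_n+o(r_n)\quad\text{a.s.}$$
Now $W(x_i)=(h'(0)+o(1))R(x_i)$, and $\Gamma_n(q)\ge\Gamma_n(1)$. The law of the iterated logarithm for $S_n$ completes the proof of (2.4).

*Comparison of $u_n$ and $v_n$.* Assume (2.2f), and take $W_0(x)=\beta(x-\theta)$. Since $x_n$ lies between $u_n$ and $v_n$, we have $|X_n|\le|U_n|+|V_n|$. Moreover $W(x_n)+c_n=\beta V_n+o(|X_n|+|V_n|)$. Hence (2.14) improves to
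$$\Delta_n=o(|U_n|+|V_n|)\quad\text{a.s.}$$
Write $\|a\|^2=\sum_{i\le N}\omega_ia_i^2$. Any fixed finite set of indices contributes $o(1)$ to this sum as $N\to\infty$. We need the weighted Hardy inequality
$$\sum_{n\le N}n^\delta\Big(\frac1n\sum_{i\le n}|a_i|\Big)^2\le C\sum_{n\le N}n^\delta a_n^2.$$
It follows by summing $(\sum_{i\le n}|a_i|)^2\le2\sqrt n\sum_{i\le n}\sqrt i\,a_i^2$, since $\delta<1/2$. From (2.9) and (2.13), almost surely,
$$\|V\|^2\le C(\tau_N+\ell_N^2)+o(1+\|U\|^2+\|V\|^2),\qquad \|U\|\le\|\mu\|+o(1+\|U\|+\|V\|).$$
Therefore
$$\|U\|^2+\|V\|^2=O(\Xi_N),\qquad \Xi_N=\tau_N+\ell_N^2+\|\mu\|^2. \tag{2.17}$$
Bound $V_n$ by the first term of (2.9), and $U_n$ by (2.13) and the Cauchy–Schwarz inequality. Almost surely, uniformly in $N/2<n\le N$,
$$\sqrt n\,|u_n-v_n|\le\sqrt n\,|\mu_n|+O\big((\ell_N\Xi_N)^{1/2}\big). \tag{2.18}$$

*Part (iii).* Since $E\mu_n^2\le C/n$, we have $\Xi_N=O_P(\ell_N^2)$. By (2.18), $P(x_N\ne u_N)\to0$.

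Let $|a|_q=(\sum_{i\le N}|a_i|^q)^{1/q}$, and now put $r_N=N^{1/q-1/2}$. We have $|x_i-u_i|=(|u_i-v_i|-d_i)^+$. Also $d_i^{q-2}\le C\omega_id_N^{q-2}$ for $i\le N$, because $\delta<1-q/2$ and $L_n$ is slowly varying. By (2.17),
$$|X-U|_q^q\le\sum_{i\le N}(u_i-v_i)^2d_i^{q-2}=O_P(\ell_N^2d_N^{q-2})=o_P(r_N^q).$$
For $1<q<2$, Hardy's inequality in $\ell^q$ and (2.13) give $|U-\mu|_q=o(|X|_q+r_N)$ a.s. As $|\mu|_q=O_P(r_N)$, we conclude that
$$|X|_q=O_P(r_N),\qquad |X-\mu|_q=o_P(r_N).$$
These two bounds extend to $q=1$ by Hölder's inequality. Then (2.13) also gives $\sqrt N(X_N-\mu_N)=o_P(1)$.

Because $EG_n^2=o(n)$, we may replace $\mu_{n+1}$ by $-S_n/(n\beta)$ in these statements. The central limit theorem gives (1.3). Lemma 1 of Ying (1990), in the i.i.d. case, states that
$$n^{q/2-1}\sum_{i\le n}|S_i/i|^q\to_{\mathscr D}s^q\int_0^1|w(t)/t|^q\,dt.$$
With $R(x_i)=(M'(\theta)+o(1))X_i$, this gives the other two limits.

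*Part (iv).* By Lemma 3 and the law of the iterated logarithm, $\mu_n^2=O(\operatorname{LL}n/n)$ a.s. Hence $\Xi_N=O(\ell_N^2+\operatorname{LL}N)$ along $N=2^k$. The right side of (2.18) is then $o(L_n)$, so $x_n=u_n$ eventually.

Consider the event that $x_n=u_n$ and $|R(x_n)|\le1$ for all $n\ge k$. On it, the design coincides with (1.2) started at time $k$ from $x_k$ and run with the same errors and gains on the regression function $[R]_1$. This function satisfies Ying's conditions, so his theorem applies to that recursion. The probabilities of these events increase to one, which proves (iv). □

## 3. Lower bounds for adaptive designs

It remains to see whether a different design could lower the constant $\nu$. At a single distribution it can, simply by guessing $\theta$. As in Ying (1990), we therefore let $M$ be known and let $F$ range over a one-parameter family. A design may be randomized and may depend on $M$ and on the family, but not on the parameter. Since $\Gamma_n(q)\ge\Gamma_n(1)$, it suffices to treat $q=1$. Put
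$$\Lambda_1=\limsup_{n\to\infty}\frac{\Gamma_n(1)}{(2\log\log n)^{1/2}},\qquad \Lambda_2=\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|R(x_n)|.$$
Thus (2.4) gives $\Lambda_1=\nu$, while (1.4) gives $\Lambda_2=\nu$.

**THEOREM 3.** *Let $F$ satisfy (2.2c), and for $p<2$ suppose that it has a continuous density near $m_p$. Let $0<\eta<1$ and $\nu_1=(1-\eta)\nu(F)$. There is a family $\{F_m\}$ containing $F$, indexed by an open interval $J$, whose members satisfy (2.2c) and*
$$m_p(F_m)=m,\qquad |dF_m/dF-1|\le\eta,\qquad |\nu(F_m)/\nu(F)-1|\le\eta,$$
*such that the following hold for every $M$ and every design, with $R=M+m$.*

*(i) If $t_n\to\infty$ and $t_n=o(\sqrt n)$, then for almost every $m\in J$,*
$$\limsup_{n\to\infty}t_n^{-2}\log P_m\{\Gamma_n(1)>\nu_1t_n\}\ge-\tfrac12.$$

*(ii) For almost every $m\in J$, $\Lambda_1\ge\nu_1$ with $P_m$-probability one.*

*(iii) For almost every $m\in J$, $\max(\Lambda_1,\Lambda_2)\ge1.01\,\nu_1$ with $P_m$-probability one.*

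As $\eta$ is arbitrary, (i) and (ii) show that the constants in (2.3) and (2.4) cannot be improved. For $\eta\le0.004$, part (iii) excludes $\Lambda_1=\Lambda_2=\nu(F_m)$ for almost every $m$. We do not claim that 1.01 is sharp.

PROOF. Choose a bounded continuous $f$, with mean 0 and variance 1 under $F$, whose correlation with $\psi(\varepsilon_1-m_p)$ exceeds $1-\eta$. Consider the distributions proportional to $e^{\lambda f}dF$. The function
$$(\lambda,m)\mapsto\int\psi(y-m)e^{\lambda f(y)}dF(y)$$
is continuously differentiable near $(0,m_p)$. By the implicit function theorem, its root $m(\lambda)$ is continuously differentiable near 0, with
$$m'(0)=E\{f(\varepsilon_1)\psi(e_1)\}/h'(0)>\nu_1.$$
Index the family by $m$ and take $J$ small. The stated properties hold by continuity. Moreover, for some $\nu_2>\nu_1$, the Kullback–Leibler numbers satisfy
$$c(m-m')^2\le\operatorname{KL}(m,m')\le(m-m')^2/(2\nu_2^2). \tag{3.1}$$

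The log likelihood ratio of one error is bounded by $C|m-m'|$. Let $D$ be an event determined by $j$ errors and the randomization. Chebyshev's inequality for the log likelihood ratio shows that $P_m(D)\ge1/2$ implies
$$P_{m'}(D)\ge\tfrac14\exp\{-j(m-m')^2/(2\nu_2^2)-C\sqrt j\,|m-m'|\}. \tag{3.2}$$
The same holds conditionally on earlier errors.

Put $\xi_i=-M(x_i)$. It is a function of the earlier errors and the randomization, and this function does not involve $m$. We have $R(x_i)=m-\xi_i$. With $\bar\xi=n^{-1}\sum_{i\le n}\xi_i$, it follows that $\Gamma_n(1)\ge\sqrt n\,|\bar\xi-m|$.

*Part (i).* If the claim fails, there is a set $J_0$ of positive measure on which $P_m\{\Gamma_n(1)>\nu_1t_n\}\le e^{-t_n^2/2}$ for all $n$ beyond a common index. Fix $\nu'\in(\nu_1,\nu_2)$. By Steinhaus's theorem, $J_0-J_0$ contains a neighborhood of zero. So for large $n$ the set $J_0$ contains two points $m_0\pm\nu't_n/\sqrt n$.

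One of the events $\{\bar\xi\le m_0\}$ and $\{\bar\xi\ge m_0\}$ has $P_{m_0}$-probability at least $1/2$. At the point $m$ on the opposite side of $m_0$, (3.2) gives
$$P_m\{\Gamma_n(1)>\nu_1t_n\}\ge\tfrac14\exp\{-(\nu'/\nu_2)^2t_n^2/2-Ct_n\}.$$
This is a contradiction for large $n$.

*Preparation for (ii) and (iii).* Let $m$ be uniform on $J$. By Fubini's theorem it suffices to argue under the joint law; note that $\mathcal F_n$ does not include $m$. Put
$$n=n_k=k!,\qquad d=\nu_1(2\log k/n)^{1/2},\qquad \rho=(\nu_1/\nu_2)^2<1.$$
Then $\log\log n_k\sim\log k$.

Almost surely, for large $k$, the equation $\int f\,dF_{\hat m}=n^{-1}\sum_{i\le n}f(\varepsilon_i)$ has a solution $\hat m\in J$, and $\hat m\to m$. The posterior density is then proportional to $\exp\{-n\operatorname{KL}(\hat m,m)\}$. For fixed $|a|\le1$, let $J(a)$ be the interval with center $\hat m+ad$ and radius $n^{-1/2}$. By (3.1),
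$$P\{m\in J(a)\mid\mathcal F_n\}\ge k^{-\rho a^2-o(1)}. \tag{3.3}$$

Let $Y_k(\cdot)$ be $\mathcal F_{2n}$-measurable random functions with Lipschitz constant at most $2/d$. We claim that
$$\sum_kP\{Y_k(m)\ge y\mid\mathcal F_{n_k}\}=\infty\ \text{ a.s.}\quad\Longrightarrow\quad\limsup_kY_k(m)\ge y\ \text{ a.s.} \tag{3.4}$$
To see this, let $\tilde m_k$ be the moment estimate above, restricted to the closure of $J$ and computed from the errors with indices in $(2n_k,n_{k+1}]$. By Hoeffding's inequality,
$$P\{|\tilde m_k-m|>n^{-1/2}\mid m,\mathcal F_{2n}\}\le2e^{-ck}.$$
The event $\{Y_k(\tilde m_k)\ge y-2/(d\sqrt n)\}$ belongs to $\mathcal F_{n_{k+1}}$. For large $k$, its conditional probability given $\mathcal F_{n_k}$ is at least half the $k$th term in (3.4). By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often. Eventually $|\tilde m_k-m|\le n^{-1/2}$, and $d\sqrt n\to\infty$. This proves (3.4).

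*Part (ii).* Take $Y_k=\Gamma_n(1)/(d\sqrt n)$, regarded as a function of $m$. It is at least $1-o(1)$ on $J(1)$ if $\bar\xi\le\hat m$, and on $J(-1)$ otherwise. Apply (3.3) and (3.4) with any $y<1$.

*Part (iii).* Take
$$Y_k=\max\Big\{\frac{\Gamma_n(1)}{d\sqrt n},\ \frac{\Gamma_{9n/8}(1)}{d\sqrt n},\ \max_{n<i\le9n/8}\frac{|R(x_i)|}d\Big\}.$$
By (3.4), it is enough to show that $Y_k\ge1.01-o(1)$ with conditional probability at least $k^{-\rho-o(1)}$. If $\bar\xi>\hat m+0.01d$, this follows from the first entry of the maximum and (3.3) for $J(-1)$.

Suppose then that $\bar\xi\le\hat m+0.01d$. Let $D$ be the event that the average of $\xi_i$ over $n<i\le9n/8$ exceeds $\hat m+(2/9+0.01)d$. On $D^c\cap\{m\in J(1)\}$, the second entry is at least
$$(8/9)^{1/2}\{0.99+(7/9-0.01)/8\}-o(1)>1.02.$$
If $P_m(D\mid\mathcal F_n)\le1/2$ throughout $J(1)$, (3.3) gives the required probability.

Otherwise, (3.2) with $j=n/8$ shows that, for every $m\in J(-7/9)$,
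$$P_m(D\mid\mathcal F_n)\ge k^{-\rho(16/9)^2/8-o(1)}=k^{-32\rho/81-o(1)}.$$
By (3.3), $J(-7/9)$ has posterior probability at least $k^{-49\rho/81-o(1)}$. Hence $D\cap\{m\in J(-7/9)\}$ has conditional probability at least $k^{-\rho-o(1)}$. On this event the third entry is at least $1.01-o(1)$. □
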